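# Learning Ising Models from Unpaired Snapshots with an Arbitrary Unknown Initial Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies learning an Ising model on $p$ spins from Glauber dynamics when each run is observed only once. The runs start from an arbitrary unknown distribution and are measured at random recorded times in a bounded window. The data therefore contain no transitions and need not be close to equilibrium. We show that a time-weighted pseudo-likelihood with one linear correction is convex and is minimized exactly at the true parameter.

For models of bounded width, this gives polynomial-time estimators with optimal rates. A model with $s$ edges is estimated from $n$ snapshots with squared error $O(s\log p/n)$. Couplings on a grid of spacing $\varepsilon$ are recovered exactly, on any graph, from $O(\varepsilon^{-2}\log p)$ snapshots.

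We also show that unpaired snapshots are strictly weaker than equilibrium samples. Estimating one real-valued coupling to accuracy $(\log p)^{-3}$ can require $\exp(\Omega(\log^{1/3}p))$ snapshots, although polylogarithmically many equilibrium samples suffice.

## 1 Introduction

Many measurements destroy the system being measured. A sequenced cell, for example, cannot be sequenced again later. One can then prepare many copies of the system, let each evolve for some time, and record one state per copy. The distribution in which the copies were prepared is usually unknown.

The theory of learning Ising models does not cover such data. Most guarantees assume equilibrium samples (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017), which the dynamics may take exponentially long to produce. Guarantees without mixing observe transitions of the same copy (Bresler et al., 2018; Gaitonde et al., 2025), or assume metastable samples and incur an error that does not vanish with the sample size (Jayakumar et al., 2024). Two questions remain. Can the model be learned efficiently with no mixing, no metastability and no transitions? If so, are such samples as informative as equilibrium samples?

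We answer the first question positively, for every initial distribution and every observation window of positive length. The answer to the second depends on the task. For fixed width and window length, we obtain the following sample sizes.

| Task | Number of unpaired snapshots |
|---|---|
| $\ell_2$ error $\varepsilon$, with $s$ edges | $O(\varepsilon^{-2}s\log p)$, optimal for $s=O(p)$ |
| Exact recovery of couplings in $\varepsilon\mathbb Z$, any graph | $\Theta(\varepsilon^{-2}\log p)$ |
| Entrywise error $\varepsilon$, real couplings on a known lattice | $O(\varepsilon^{-2}\log p)$ |
| Entrywise error $(\log p)^{-3}$, real couplings, any graph | at least $\exp(\Omega(\log^{1/3}p))$, at most $\mathrm{poly}(p)$ |

The first three rows match the equilibrium rates. The last row shows that the standard equilibrium guarantee, entrywise error $\varepsilon$ from $\mathrm{poly}(\log p,1/\varepsilon)$ samples, is unattainable by any estimator. To our knowledge, no consistent estimator was previously known in this setting.

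## 2 Background

We first review Ising models and the Markov chain that generates our data.

### 2.1 Ising Models and Pseudo-likelihood

Let $x\in\{\pm1\}^p$ with $p\ge2$. A parameter $\theta=(J,h)$ consists of couplings $J_{ij}=J_{ji}$ and fields $h_i$. Let $f(x)$ collect the monomials $x_ix_j$ for $i<j$ and the monomials $x_i$. The Ising model is the distribution proportional to $\exp\langle\theta,f(x)\rangle$. The local field at site $i$ is
$$\ell_i(x;\theta)=h_i+\sum_{j\ne i}J_{ij}x_j .$$
Up to a constant, the negative log pseudo-likelihood (Besag, 1975) is
$$\mathrm{PL}(\theta;x)=\sum_i\big[\log\cosh\ell_i(x;\theta)-x_i\ell_i(x;\theta)\big].$$

For $w\ge1$, the models of *width* at most $w$ form the set
$$\Theta_w=\Big\{\theta:\ \max_i\sum_{j\neq i}|J_{ij}|\le w,\ \ \max_i|h_i|\le w\Big\}.$$
On $\Theta_w$, all couplings can be estimated to accuracy $\varepsilon$ from $e^{O(w)}\varepsilon^{-4}\log p$ equilibrium samples (Klivans and Meka, 2017; Wu et al., 2019).

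### 2.2 Glauber Dynamics

Each site has an independent Poisson clock of rate one. When clock $i$ rings, $x_i$ is resampled with mean $\tanh\ell_i(x;\theta)$. Site $i$ thus flips at rate $c_i(x)=(1-x_i\tanh\ell_i)/2$. Write
$$\partial_iF(x)=\tfrac12\big[F(x^{i\to+1})-F(x^{i\to-1})\big].$$
The generator of the chain is
$$\mathcal A_\theta F(x)=\sum_i\big(\tanh\ell_i(x;\theta)-x_i\big)\,\partial_iF(x).\tag{1}$$

## 3 Formulation and Motivation

Let $q_t$ be the law at time $t$ of the dynamics with parameter $\theta^*=(J^*,h^*)$, started from $q_0$. For a known $\tau>0$, we observe independent pairs
$$\mathcal D=\{(t_k,x^{(k)})\}_{k=1}^n,\qquad t_k\sim\mathrm{Uniform}[0,\tau],\quad x^{(k)}\mid t_k\sim q_{t_k}.$$
Our goal is to estimate $J^*$. We assume nothing about $q_0$.

### 3.1 Why the Observation Time Must Vary

Suppose that all runs were measured at the same time $t$ and that $q_0$ has full support. For every $\theta$ close enough to $\theta^*$, the vector $q_te^{-t\mathcal A_\theta}$ is a probability distribution. Started from it, the model $\theta$ produces the same data as $\theta^*$. A single observation time therefore does not identify the model.

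### 3.2 Pseudo-likelihood Gradients as Velocities of Moments

Away from equilibrium, the expected gradient of the pseudo-likelihood at $\theta^*$ is generally nonzero. However, it equals a quantity that depends only on the marginal laws $q_t$.

**Proposition 3.1.** *For all $\theta$ and $x$, we have $\nabla_\theta\mathrm{PL}(\theta;x)=\mathcal A_\theta f(x)$. Consequently,*
$$\mathbb E_{q_t}\nabla_\theta\mathrm{PL}(\theta^*;x)=\frac{d}{dt}\mathbb E_{q_t}f(x).$$

Appendix B contains the proof. The first identity is the known link between pseudo-likelihood and contrastive divergence (Hyvärinen, 2006).

## 4 Estimator of the Couplings

### 4.1 Time-corrected Pseudo-likelihood

To avoid estimating the time derivative in Proposition 3.1, we integrate by parts against a weight that vanishes at both ends of the window. This technique is used for time score matching by Williams et al. (2025), building on Choi et al. (2022). Let $g(t)=6t(\tau-t)/\tau^2$ and define
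$$\mathcal L(\theta)=\mathbb E\big[g(t)\,\mathrm{PL}(\theta;x)+g'(t)\langle\theta,f(x)\rangle\big],$$
where $(t,x)$ is distributed as one snapshot.

**Theorem 4.1.** *For every $\theta^*$, $q_0$ and $\tau>0$, the function $\mathcal L$ is strictly convex and is minimized at $\theta^*$.*

Appendix B contains the proof. In particular, $\theta^*$ is identifiable without knowledge of $q_0$.

### 4.2 Sample Objective

Replacing the expectation by an average gives
$$\hat{\mathcal L}(\theta)=\frac1n\sum_{k=1}^n\Big[g(t_k)\,\mathrm{PL}(\theta;x^{(k)})+g'(t_k)\langle\theta,f(x^{(k)})\rangle\Big].$$
This function is convex, and its value and gradient cost $O(np^2)$ operations.

The problem does not split into one regression per site, as it does at equilibrium. The velocity of $\mathbb E\,x_ix_j$ reveals only the sum of the contributions of sites $i$ and $j$. Errors can therefore propagate through the graph.

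## 5 High-dimensional Estimation and Exact Recovery

For general couplings we use
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_w}\ \hat{\mathcal L}(\theta)+\eta\|J\|_1,\tag{2}$$
which we call "SnapPL". Norms of coupling arrays are taken over pairs $i<j$.

Suppose next that the couplings are integer multiples of a known $\varepsilon$, as in $\pm J$ spin glasses and homogeneous ferromagnets. The fields may still be arbitrary reals. Let $\psi$ be the convex piecewise linear function that interpolates $u\mapsto u^2$ on $\varepsilon\mathbb Z$. The kinks of $\psi$ absorb the sampling noise at every grid point, just as the $\ell_1$ norm does at zero. We call the resulting procedure "GridPL".

> **Algorithm 1: GridPL**
>
> **Require:** data $\mathcal D$, width $w$, spacing $\varepsilon\le w$, and the constant $\mu$ in (3).
>
> 1. Set $J^0=0$ and $T=\lceil\log_2(4w\sqrt p/\varepsilon)\rceil$.
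> 2. For $r=0,\dots,T-1$, let $\theta^{r+1}$ minimize
> $$\hat{\mathcal L}(\theta)+\frac\mu4\sum_{i<j}\big[\psi(J_{ij})-2J^r_{ij}J_{ij}\big]$$
> over $\Theta_w$, up to additive error $\mu\varepsilon^2/100$.
> 3. **Return** $J^T$, with each entry rounded to the nearest point of $\varepsilon\mathbb Z$.

All these programs are convex and Lipschitz over an explicit polytope. They can be solved to inverse-polynomial accuracy in polynomial time.

## 6 Theoretical Analysis

Our upper bounds rest on one assumption, which permits exponentially slow mixing.

**Assumption 6.1.** $\theta^*\in\Theta_w$ for a known $w\ge1$.

Fix a failure probability $\delta\in(0,1)$ and put
$$\bar\tau=\min(\tau,1),\qquad L=\log\frac{8p^2}\delta,\qquad \mu=\frac{\bar\tau e^{-8w}}{16w},\qquad \eta=\frac{125e^{4w}}{\bar\tau}\sqrt{\frac Ln}.\tag{3}$$

### 6.1 Finite-sample Estimation Error of SnapPL

**Theorem 6.2.** *Suppose Assumption 6.1 holds and $n\ge18L$. Let $s$ be the number of nonzero couplings. For every $q_0$, with probability at least $1-\delta$,*
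$$\|\hat J-J^*\|_2^2\le\min\Big\{\frac{4s\eta^2}{\mu^2},\ \frac{wp\,\eta}{\mu}\Big\}.$$

See Appendix C.3 for the proof.

**Remarks.** For fixed $w$ and $\tau$, the first bound is $O(s\log p/n)$. Suppose all nonzero couplings have magnitude at least $\alpha$, and threshold $\hat J$ at $\alpha/2$. This misclassifies $O(s\log p/(n\alpha^2))$ pairs. Logarithmically many snapshots thus recover all but a small fraction of the edges, and $O(\alpha^{-2}s\log p)$ recover all of them. The second bound requires no sparsity: the average row of $\hat J$ has squared error $O(\sqrt{\log p/n})$.

### 6.2 Recovery of Every Coupling from Logarithmically Many Snapshots

**Theorem 6.3.** *Suppose Assumption 6.1 holds and $J^*_{ij}\in\varepsilon\mathbb Z$ for all $i<j$, where $\varepsilon\le w$. If*
$$n\ge8000^2\,w^2e^{24w}\,\bar\tau^{-4}\varepsilon^{-2}L,$$
*then for every $q_0$, GridPL returns $J^*$ with probability at least $1-\delta$.*

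For real-valued couplings, geometry can replace the grid. For a graph $G$ on the sites, define
$$V_a(G)=\max_o\sum_ie^{-a\,\mathrm{dist}_G(o,i)}.$$

**Theorem 6.4.** *Suppose Assumption 6.1 holds and $J^*$ is supported on a known graph $G$ of maximum degree $d\ge1$. Let $\hat\theta$ minimize $\hat{\mathcal L}$ among parameters with $J$ supported on $G$ and all coordinates in $[-w,w]$. There are $a,C>0$, depending only on $(d,w,\tau)$, such that for every $q_0$ and $n\ge CL$, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_\infty\le C\sqrt{V_a(G)\,L/n}.$$

See Appendices C.4 and C.5 for the proofs.

**Remarks.** Theorem 6.3 uses no information about the graph. In Theorem 6.4, $V_a(G)$ is bounded independently of $p$ for every family of graphs with uniformly subexponential growth. This includes finite-range interactions on a lattice of any fixed dimension.

### 6.3 Lower Bounds

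Equilibrium is one admissible choice of $q_0$, so the usual information-theoretic argument (Santhanam and Wainwright, 2012) applies.

**Proposition 6.5.** *Let $p$ exceed an absolute constant, and let $1\le s\le p/4$, $0<\beta\le1$ and $n\beta^2\le(\log p)/20$. For every estimator there are a model in $\Theta_1$, with $s$ nonzero couplings all equal to $\beta$, and an initial law for which*
$$\mathbb P\big(\|\hat J-J^*\|_2^2\ge s\beta^2/4\big)\ge1/2 .$$

See Appendix D for the proof. Taking $\beta^2=(\log p)/(20n)$ shows that Theorem 6.2 is rate-optimal when $s=O(p)$ and $n\ge\log p$. Taking $\beta=\varepsilon$ shows that Theorem 6.3 is optimal in $p$ and $\varepsilon$.

The next theorem shows that the entrywise guarantees of Section 6.2 do not extend to all of $\Theta_w$.

**Theorem 6.6.** *There is an absolute constant $c>0$, and for each $\tau>0$ an integer $K_0$, with the following property. Let $K\ge K_0$ be an integer, $p\ge2^{35K^3}$ and $n\le4^K$. For every estimator $\hat J_{12}$ there are $\theta^*\in\Theta_{17}$ with $h^*=0$ and an initial law such that*
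$$\mathbb P\big(|\hat J_{12}-J^*_{12}|\ge cK^{-8}\big)\ge1/3 .$$

See Appendix E for the proof.

**Remarks.** Take $K$ of order $(\log p)^{1/3}$. Then $\exp(\Omega(\log^{1/3}p))$ snapshots still leave an error of order $(\log p)^{-8/3}$. No estimator, efficient or not, has entrywise sample complexity $\mathrm{poly}(\log p,1/\varepsilon)$ on $\Theta_{17}$.

The proof drives two spins by fields that depend on a random phase. The phase stands still in one model and rotates in the other. Rotation weakens the correlation between the spins, and a stronger coupling restores it exactly. The fields are produced by layers of spins whose magnetizations decrease geometrically. The models can be distinguished only through layers that are too weakly magnetized to be located from the data.

## 7 Related Works

### 7.1 Learning Ising Models without Equilibrium Samples

Bresler et al. (2018) showed that Ising models can be learned efficiently from a Glauber trajectory. Later work covers many short runs (Dutt et al., 2021), more general update rules (Gaitonde and Mossel, 2024), and trajectories in which only actual flips are visible (Gaitonde et al., 2025). Shen et al. (2026) treat Gaussian models. All of these methods observe the same run at more than one time.

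The closest result for independent samples is that of Jayakumar et al. (2024). They show that pseudo-likelihood succeeds on distributions that approximately satisfy detailed balance, up to an error determined by the violation of detailed balance. An arbitrary initial law need not reach this regime within a bounded window. Our correction removes both the assumption and the residual error, at the price of recording observation times. Dettmer et al. (2016) study the different problem of inferring asymmetric couplings from a steady state.

### 7.2 Learning Dynamics from Marginal Distributions

For diffusions, learning from unpaired marginals has been studied through identifiability results (Hashimoto et al., 2016) and variational or weak-form objectives (Neklyudov et al., 2023; Terpin et al., 2024; Gao et al., 2024). Our objective is a spin-system counterpart of these. Those works do not give high-dimensional guarantees for graphical models that are uniform over the initial law.

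Williams et al. (2025) estimate the time derivative of the natural parameter from one observation per time stamp, assuming that $q_t$ stays in a specified exponential family. Here $q_t$ is generally not an Ising model, and the target is its generator.

Algorithm 1 combines multi-stage convex relaxation (Zhang, 2010) with a quantization penalty of the kind used by Bai et al. (2019).

## 8 Limitations and Future Works

Our results have three main limitations. First, for entrywise estimation on all of $\Theta_w$, a gap remains between Theorem 6.6 and the polynomial upper bound. The lower bound uses large degrees and an accuracy that tends to zero with $p$. It does not decide whether $O(\log p)$ snapshots recover every unknown bounded-degree graph with real couplings. Second, we have not optimized the dependence on $w$ and $\tau$. Third, we assume that the clock rate is known.

It would be useful to allow unknown site-dependent rates and to determine how few distinct observation times suffice.

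---

## A Notations

Coordinates of $\theta$ are indexed by sets $e\subseteq[p]$ of size one or two, and $f_e(x)=\prod_{i\in e}x_i$. We also put $f_\emptyset=1$. The configuration $x^i$ is $x$ with spin $i$ flipped.

For a coupling array $D$, the vector $D_i\in\mathbb R^p$ is its $i$-th row, with $D_{ii}=0$. Thus $\sum_i\|D_i\|_2^2=2\|D\|_2^2$ and $\sum_i\|D_i\|_1=2\|D\|_1$.

The average over $\mathcal D$ is $\hat{\mathbb E}$. The weight satisfies $\mathbb Eg=1$, $0\le g\le3/2$ and $|g'|\le6/\tau$.

## B Proofs of Proposition 3.1 and Theorem 4.1

Since $\ell_i(x;\theta)=\sum_e\theta_e\,\partial_if_e(x)$, we have
$$\frac{\partial\,\mathrm{PL}(\theta;x)}{\partial\theta_e}=\sum_i(\tanh\ell_i-x_i)\,\partial_if_e=\mathcal A_\theta f_e .$$
The forward equation $\frac d{dt}\mathbb E_{q_t}f=\mathbb E_{q_t}\mathcal A_{\theta^*}f$ completes the proof of Proposition 3.1.

As $g(0)=g(\tau)=0$, it follows that
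$$\nabla\mathcal L(\theta^*)=\frac1\tau\int_0^\tau\frac d{dt}\big[g(t)\,\mathbb E_{q_t}f\big]\,dt=0 .$$
The second derivative of $\mathcal L$ at $\theta$ in a direction $v$ is
$$\sum_i\mathbb E\big[g\,\mathrm{sech}^2(\ell_i(x;\theta))\,\ell_i(x;v)^2\big].$$
All flip rates are positive, so $q_t$ has full support for $t>0$. This expression therefore vanishes only if every $\ell_i(\cdot\,;v)$ is identically zero, that is, only if $v=0$. This proves Theorem 4.1. ∎

## C Finite-sample Guarantees

### C.1 The Dynamics Creates Variance in Every Direction

**Lemma C.1.** *Under Assumption 6.1, for every $q_0$ and $t\ge0$,*
$$\mathrm{Cov}_{q_t}(x)\succeq\tfrac12e^{-4w}\min\{t,1/(4w)\}\,I .$$

*Proof.* We use a semigroup gradient estimate of the type in Liggett (1985, Chapter I). Write $\mathcal A=\mathcal A_{\theta^*}$. The product rule
$$\partial_i(FG)(x)=F(x)\,\partial_iG(x)+G(x^i)\,\partial_iF(x)$$
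and (1) give
$$\partial_i\mathcal AF(x)=\mathcal A\partial_iF(x)-\partial_iF(x)+\sum_{j\ne i}(\partial_i\tanh\ell_j)(x)\,(\partial_jF)(x^i).$$
Here $|\partial_i\tanh\ell_j|\le|J^*_{ij}|$.

Fix a unit vector $v$. Let $F_0(x)=\langle v,x\rangle$, $F_r=e^{r\mathcal A}F_0$ and $y_i(r)=\max_x|e^r\partial_iF_r(x)-v_i|$. The semigroup contracts the supremum norm, so Duhamel's formula yields
$$y_i(r)\le\int_0^r\sum_j|J^*_{ij}|\,\big(|v_j|+y_j(r')\big)\,dr'.$$
The symmetric matrix $(|J^*_{ij}|)$ has operator norm at most $w$. Grönwall's inequality gives $\|y(r)\|_2\le e^{wr}-1$. Hence, for $r\le1/(4w)$ and every $x$,
$$\Big(\sum_i(\partial_iF_r(x))^2\Big)^{1/2}\ge e^{-1/4}(2-e^{1/4})\ge\tfrac12 .$$

Let $X$ denote the chain and put $r_0=\min\{t,1/(4w)\}$. The process $u\mapsto F_{t-u}(X_u)$ is a martingale on $[0,t]$. A flip of site $i$ changes it by $\pm2\partial_iF_{t-u}$. Its quadratic variation over $[t-r_0,t]$ gives
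$$\mathrm{Var}\langle v,X_t\rangle\ge\int_0^{r_0}\mathbb E\sum_i4c_i(X_{t-r})\big(\partial_iF_r(X_{t-r})\big)^2dr .$$
Finally, $|\ell_i|\le2w$ implies $c_i\ge e^{-4w}/2$. ∎

### C.2 A Basic Inequality

Define
$$\xi=\|\nabla\hat{\mathcal L}(\theta^*)\|_\infty,\qquad\zeta=\max_{|e|\le2}\big|(\hat{\mathbb E}-\mathbb E)[gf_e]\big| .$$
Each coordinate of $\nabla\hat{\mathcal L}(\theta^*)$ is an average of independent variables bounded by $12/\bar\tau$. They are centered by Theorem 4.1. By Hoeffding's inequality and a union bound over at most $4p^2$ averages, the event
$$\mathcal E=\Big\{\xi\le\frac{12}{\bar\tau}\sqrt{2L/n},\quad\zeta\le\tfrac32\sqrt{2L/n}\Big\}$$
has probability at least $1-\delta$. For the rest of Appendix C we work on $\mathcal E$ and assume $n\ge18L$. Then $\zeta\le1/2$, so $\hat{\mathbb E}g\ge1/2$.

**Lemma C.2.** *Let $c_0=\bar\tau e^{-4w}/(16w)$. For all $v_0\in\mathbb R$ and $v\in\mathbb R^p$,*
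$$\hat{\mathbb E}\big[g\,(v_0+\langle v,x\rangle)^2\big]\ge c_0\|v\|_2^2-4\zeta\|v\|_1^2 .$$

*Proof.* Let $m=\mathbb E[gx]$, $\hat m=\hat{\mathbb E}[gx]$ and $\hat g=\hat{\mathbb E}g$. Put
$$\Sigma=\mathbb E[gxx^\top]-mm^\top,\qquad\hat\Sigma=\hat{\mathbb E}[gxx^\top]-\hat m\hat m^\top/\hat g .$$
The minimum of the left side over $v_0$ is $v^\top\hat\Sigma v$.

The law of total variance gives $\Sigma\succeq\mathbb E[g(t)\,\mathrm{Cov}_{q_t}(x)]$. Since $\mathbb E[g\mathbf 1\{t\ge\tau/2\}]=1/2$, Lemma C.1 implies $\Sigma\succeq c_0I$.

Using $|\hat m_j|\le\hat g$ and $|m_k|\le1$, we have
$$|\hat m_j\hat m_k/\hat g-m_jm_k|\le|\hat m_k-m_k|+|1-\hat g|+|\hat m_j-m_j|\le3\zeta .$$
Every entry of $\hat\Sigma-\Sigma$ is therefore at most $4\zeta$ in absolute value. ∎

Let $\tilde h$ minimize $\hat{\mathcal L}(J^*,\cdot)$ over $[-w,w]^p$, and put $\tilde\theta=(J^*,\tilde h)\in\Theta_w$.

**Lemma C.3.** *For every $\theta=(J,h)\in\Theta_w$, with $D=J-J^*$,*
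$$\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\tilde\theta)\ge\mu\|D\|_2^2-\eta\|D\|_1 .$$

*Proof.* On $[-2w,2w]$ we have $(\log\cosh)''\ge e^{-4w}$. The function $\hat{\mathcal L}(J^*,\cdot)$ is thus a sum of univariate functions with second derivatives at least $e^{-4w}/2$. Hence $\|\tilde h-h^*\|_\infty\le2e^{4w}\xi$.

The derivative with respect to $J_{ij}$ involves only two local fields, so
$$\|\nabla_J\hat{\mathcal L}(\tilde\theta)\|_\infty\le\xi+3\|\tilde h-h^*\|_\infty\le7e^{4w}\xi .$$
Optimality of $\tilde h$ gives $\langle\nabla_h\hat{\mathcal L}(\tilde\theta),h-\tilde h\rangle\ge0$. By Taylor's theorem,
$$\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\tilde\theta)\ge-7e^{4w}\xi\|D\|_1+\tfrac12e^{-4w}\sum_i\hat{\mathbb E}\big[g\,\ell_i(x;\theta-\tilde\theta)^2\big].$$
By Lemma C.2 and $\|D_i\|_1\le2w$, the last sum is at least $2c_0\|D\|_2^2-16w\zeta\|D\|_1$. The claim follows because $\mu=e^{-4w}c_0$ and, on $\mathcal E$,
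$$7e^{4w}\xi+8we^{-4w}\zeta\le\eta. \qquad\blacksquare$$

### C.3 Proof of Theorem 6.2

Let $D=\hat J-J^*$. Comparing $\hat\theta$ with $\tilde\theta$ in (2) and applying Lemma C.3 gives
$$\mu\|D\|_2^2\le\eta\big(\|D\|_1+\|J^*\|_1-\|\hat J\|_1\big)\le2\eta\sum_{i<j}\min\{|D_{ij}|,|J^*_{ij}|\}.$$
The sum is at most $\sqrt s\,\|D\|_2$. It is also at most $\|J^*\|_1\le wp/2$. These give the two bounds. ∎

### C.4 Proof of Theorem 6.3

The condition on $n$ is equivalent to $\eta\le\mu\varepsilon/4$, and it implies $n\ge18L$. At a grid point $u^*$, the one-sided slopes of $\psi$ are $2u^*\pm\varepsilon$. By convexity,
$$\psi(u)-\psi(u^*)\ge2u^*(u-u^*)+\varepsilon|u-u^*| .$$

Let $D^r=J^r-J^*$. Comparing $\theta^{r+1}$ with $\tilde\theta$ in step 2 and applying Lemma C.3 gives
$$\mu\|D^{r+1}\|_2^2+\Big(\frac{\mu\varepsilon}4-\eta\Big)\|D^{r+1}\|_1\le\frac\mu2\langle D^r,D^{r+1}\rangle+\frac{\mu\varepsilon^2}{100}.$$
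Consequently $\|D^{r+1}\|_2\le\frac12\|D^r\|_2+\varepsilon/10$. Since $\|D^0\|_2\le w\sqrt p$, we obtain $\|D^T\|_2\le\varepsilon/4+\varepsilon/5<\varepsilon/2$. Rounding therefore returns $J^*$. ∎

### C.5 Proof of Theorem 6.4

We use a weighted energy estimate of Caccioppoli type. Let $\Delta=\hat\theta-\theta^*$ and $D=\hat J-J^*$, and define
$$u_i=\ell_i(x;\Delta),\qquad v_i=\tanh\ell_i(x;\hat\theta)-\tanh\ell_i(x;\theta^*),\qquad z_i=\sum_{e\ni i}|\Delta_e| .$$
Then $|v_i|\le z_i$ and $u_iv_i\ge e^{-2(d+1)w}u_i^2$.

Put $A_i=\hat{\mathbb E}[gu_i^2]$, and choose $C$ large enough that $\zeta\le c_0/(8d)$. Lemma C.2 gives $\|D_i\|_1^2\le2dA_i/c_0$. Moreover,
$$|\hat h_i-h_i^*|\le\|D_i\|_1+\min_x|u_i(x)|\le\|D_i\|_1+\sqrt{2A_i}.$$
Thus $z_i^2\le25dA_i/c_0$. With $a=e^{-2(d+1)w}c_0/(75d)$, we conclude that $\hat{\mathbb E}[gu_iv_i]\ge3az_i^2$.

Fix a site $o$. Let $\rho_i=e^{-a\,\mathrm{dist}_G(o,i)}$ and $\rho_e=\min_{i\in e}\rho_i$, where $e$ ranges over the vertices and edges of $G$. For $i\in e$ we have $0\le\rho_i-\rho_e\le a\rho_i$.

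The constraint set is a box containing $\theta^*$, so $\Delta_e\nabla_e\hat{\mathcal L}(\hat\theta)\le0$ for each $e$. Therefore
$$\begin{aligned}
\xi\sum_i\rho_iz_i&\ge\sum_e\rho_e\Delta_e\big[\nabla_e\hat{\mathcal L}(\hat\theta)-\nabla_e\hat{\mathcal L}(\theta^*)\big]
=\sum_i\hat{\mathbb E}\Big[gv_i\sum_{e\ni i}\rho_e\Delta_e\,\partial_if_e\Big]\\
&\ge\sum_i\rho_i\Big(\hat{\mathbb E}[gu_iv_i]-\tfrac32az_i^2\Big)\ge a\sum_i\rho_iz_i^2 .
\end{aligned}$$
The Cauchy–Schwarz inequality gives $z_o^2\le\sum_i\rho_iz_i^2\le\xi^2V_a(G)/a^2$. This holds for every $o$ on $\mathcal E$. ∎

## D Proof of Proposition 6.5

Choose an injection $\iota:[s]\to\{s+1,\dots,p\}$ uniformly at random. Set $J^*_{i,\iota(i)}=\beta$, set all other parameters to zero, and start at equilibrium. One snapshot has KL divergence at most $s\tanh^2\beta\le s\beta^2$ from the uniform law. The mutual information $I$ between $\iota$ and the data is thus at most $ns\beta^2$.

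Let $\hat\iota(i)=\operatorname{argmax}_{j>s}\hat J_{ij}$. Call $\hat\iota$ successful if it agrees with $\iota$ on at least $s/2$ indices. A fixed guess succeeds with probability at most $\pi_0=2^s(2/p)^{s/2}$. Fano's inequality (Duchi and Wainwright, 2013) bounds the success probability of any estimator by
$$\frac{I+\log2}{\log(1/\pi_0)}\le\frac{2n\beta^2+2\log2}{\log(p/8)}\le\frac12$$
for large $p$. Each index with $\hat\iota(i)\ne\iota(i)$ contributes at least $\beta^2/2$ to $\|\hat J-J^*\|_2^2$, and these contributions involve disjoint pairs. ∎

## E Proof of Theorem 6.6

We construct two families of models, indexed by $b\in\{0,1\}$. Constants $C_\tau$ depend only on $\tau$, and $o(1)$ refers to $K\to\infty$ with $\tau$ fixed. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

### E.1 Two Spins with Different Couplings and the Same Laws

**Lemma E.1.** *There are absolute constants $\omega_0,\rho,C_0>0$ with the following property. For each $0<\omega\le\omega_0$ there exist*

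- *couplings $J^{(0)},J^{(1)}\in[0,1]$ with $J^{(1)}-J^{(0)}\ge\omega^4$,*
- *laws $(\pi_\varphi)_{\varphi\in\mathbb T}$ on $\{\pm1\}^2$, with all probabilities at least $1/8$ and with means $m_1(\varphi),m_2(\varphi)$,*
- *functions $\nu:\mathbb T\to(0,\infty)$ and $H_{i,b}:\mathbb T\to\mathbb R$, for $i\in\{1,2\}$ and $b\in\{0,1\}$,*

*such that the following hold.*

1. *The functions $m_i$, $H_{i,b}$ and $\nu$ extend holomorphically to $|\mathrm{Im}\,\varphi|\le\rho$. There they are bounded by $1/8$, $1$ and $C_0$, respectively.*
2. *Let $\dot\varphi_t=b\,\omega\,\nu(\varphi_t)$. The two-spin Glauber dynamics with coupling $J^{(b)}$ and fields $H_{i,b}(\varphi_t)$, started from $\pi_{\varphi_0}$, has law $\pi_{\varphi_t}$ at every time $t$.*

*Proof.* **Moment equations.** Write the update means of the two spins as $\alpha_1+\gamma_1x_2$ and $\alpha_2+\gamma_2x_1$. A two-spin law is determined by its means $m_1,m_2$ and its covariance $\Gamma$. By (1), the forward equation is equivalent to
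$$\begin{gathered}
\dot m_1+m_1=\alpha_1+\gamma_1m_2,\qquad\dot m_2+m_2=\alpha_2+\gamma_2m_1,\\
\dot\Gamma+2\Gamma=\gamma_1(1-m_2^2)+\gamma_2(1-m_1^2).
\end{gathered}\tag{4}$$

If $|\alpha|+|\gamma|<1$, then $\alpha+\gamma x=\tanh(H+Jx)$ for $x=\pm1$, where
$$H=\tfrac12\big[\operatorname{artanh}(\alpha+\gamma)+\operatorname{artanh}(\alpha-\gamma)\big],\qquad
\beta:=\tfrac12\tanh2J=\frac{\gamma}{1-\alpha^2+\gamma^2}.\tag{5}$$

For small $\beta$, let $B(\beta,y,z)$ be the analytic solution of
$$B=1-(y-\beta Bz)^2+\beta^2B^2,\qquad B(0,y,z)=1-y^2 .$$
Given means $m$ and a desired velocity $v$, set
$$\gamma_1=\beta B(\beta,m_1+v_1,m_2),\qquad\alpha_1=m_1+v_1-\gamma_1m_2,\tag{6}$$
and define $\gamma_2,\alpha_2$ symmetrically. Both spins then have the same coupling in (5), and the first two equations of (4) hold with $\dot m=v$. The third becomes $\dot\Gamma+2\Gamma=\beta\,\Phi(\beta,m,v)$, where
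$$\Phi(\beta,m,v)=B(\beta,m_1+v_1,m_2)(1-m_2^2)+B(\beta,m_2+v_2,m_1)(1-m_1^2).$$

Let $W(m)=(1-m_1^2)(1-m_2^2)$ and $Q_m(v)=v_1^2(1-m_2^2)+v_2^2(1-m_1^2)$. Direct expansion gives
$$\Phi(0,m,v)=2W(m)+\langle\nabla W(m),v\rangle-Q_m(v).\tag{7}$$

**Choice of the laws.** Take
$$m(\varphi)=\tfrac1{16}(\cos\varphi,\sin\varphi),\qquad\beta_b=\omega^2+b\,\omega^4,\qquad\Gamma(\varphi)=\tfrac12\omega^2\Phi(\omega^2,m(\varphi),0),$$
and $J^{(b)}=\frac12\operatorname{artanh}(2\beta_b)$. Then $J^{(1)}-J^{(0)}\ge\omega^4$.

For $b=0$, the third equation of (4) holds by the definition of $\Gamma$. For $b=1$, the velocity is $v=\omega\nu m'$. After division by $\omega^2$, the equation reads $E(\omega,\nu,\varphi)=0$, where
$$E=(1+\omega^2)\,\Phi(\omega^2+\omega^4,m,\omega\nu m')-\Phi(\omega^2,m,0)-\frac{\omega\nu}2\,\frac d{d\varphi}\Phi(\omega^2,m(\varphi),0).$$
By (7), the terms of orders zero and one in $\omega$ cancel. The two terms $\omega^2\partial_\beta\Phi(0,m,0)$ also cancel. Hence $E/\omega^2$ extends analytically to $\omega=0$, with value
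$$2W(m)-\nu^2Q_m(m').$$

Both $W(m)$ and $Q_m(m')$ are positive on $\mathbb T$. This expression therefore has a unique positive root in $\nu$, and the root is simple. By the analytic implicit function theorem and compactness of $\mathbb T$, there is a positive solution $\nu(\omega,\varphi)$ of $E=0$ that is jointly real-analytic near $\{0\}\times\mathbb T$.

**Uniform bounds.** Define $H_{i,b}$ by (5) and (6), with $\beta=\beta_b$ and $v=b\omega\nu m'$. This proves part 2. These fields are also jointly analytic, and they equal $\operatorname{artanh}m_i$ at $\omega=0$. At $\omega=0$ and real $\varphi$, all the claimed numerical bounds hold strictly. By compactness they persist on a fixed neighborhood of $\{0\}\times\mathbb T$, which is complex for the bounds in part 1. ∎

### E.2 Producing the Fields with Ising Spins

Set
$$M=4K^2,\qquad R=16^K,\qquad\omega=\frac{\rho}{2C_0M}.$$
For large $K$, Lemma E.1 applies. Let $\mathsf D_b=b\,\omega\nu\,\frac d{d\varphi}$, the time derivative along the phase flow of model $b$.

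A *word* $\sigma$ consists of a root $i\in\{1,2\}$ followed by a binary string. Its level $|\sigma|$ is the length of that string. We write $\sigma b$ for the word with $b$ appended and $\sigma^-$ for the word with its last bit removed. Let $\chi_b(\sigma)$ be the indicator that the last bit of $\sigma$ is $b$.

Define functions of the phase by $F_i=m_i$ and $F_{ib}=H_{i,b}/16$. For $1\le|\sigma|<M$, put
$$F_{\sigma b}=\frac1{16}\operatorname{artanh}\big(F_\sigma+\mathsf D_bF_\sigma\big)-\frac{\chi_b(\sigma)}R\,F_{\sigma^-}.\tag{8}$$

**Lemma E.2.** *These functions are well defined and real on $\mathbb T$. On $\mathbb T$, both $|F_\sigma|$ and $|\mathsf D_bF_\sigma|$ are at most $2^{-|\sigma|}/8$.*

*Proof.* Let $a_k=2^{-k}/8$ and $S_k=\{|\mathrm{Im}\,\varphi|\le\rho(1-k/(2M))\}$. We show by induction that a function of level $k$ is holomorphic and bounded by $a_k$ on $S_k$. Lemma E.1 covers levels zero and one.

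If the claim holds at level $k$, Cauchy's estimate gives
$$|\mathsf D_bF_\sigma|\le\omega C_0\frac{2M}\rho a_k=a_k\quad\text{on }S_{k+1}.$$
Since $|\operatorname{artanh}z|\le2|z|$ for $|z|\le1/2$, equation (8) yields $|F_{\sigma b}|\le a_k/4+2a_k/R\le a_{k+1}$ on $S_{k+1}$. ∎

**Populations.** Model $b$ uses two kinds of words:

- the *visible* words, which are all words of level at most $K$;
- the *hidden* words, obtained from a word of level $K$ by appending between $1$ and $M-K$ copies of $b$.

Each word $\sigma$ receives a population of $R^{|\sigma|}$ spins. The roots are spins 1 and 2. There are at most $2^{K+2}M$ words, and for large $K$ their populations contain at most $2^{17K^3}$ spins in total.

The visible populations occupy the same fixed sites in both models. Let $U$ be the set of remaining sites, so that $|U|\ge p/2$. The hidden spins are placed in $U$ by an injection $\iota$. Unused sites are isolated.

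**Couplings.** Set $h=0$ and $J_{12}=J^{(b)}$. For each word $\sigma$ of model $b$ with $|\sigma|<M$, couple every spin of $\sigma$ to every spin of $\sigma b$ with strength $16R^{-|\sigma|-1}$. We call these the *weak* couplings.

Each row sum is at most $17$, so the parameter lies in $\Theta_{17}$. Each linked pair of populations contributes $256/R$ to the sum of squared couplings. Hence
$$\sum_{\text{weak }\{i,j\}}J_{ij}^2\le2^{K+10}M/R.\tag{9}$$

**Initial law.** Draw $\varphi_0$ from the density on $\mathbb T$ proportional to $1/\nu$. Given $\varphi_0$, draw the roots from $\pi_{\varphi_0}$. Independently, give each spin of a non-root population $\sigma$ the mean $F_\sigma(\varphi_0)$, and make the unused spins uniform.

Let $\varphi_t$ solve $\dot\varphi_t=b\omega\nu(\varphi_t)$. The density proportional to $1/\nu$ is invariant under this flow for both values of $b$.

### E.3 Mean-field Approximation

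Fix $b$, $\iota$ and $\varphi_0$. Consider the following ordinary differential equations for a two-spin law $\bar\pi(t)$ and non-root means $\bar m_\sigma(t)$, with the initial values above. The law $\bar\pi$ follows the two-spin forward equation with coupling $J^{(b)}$ and fields $16\bar m_{ib}$. Its means are denoted by $\bar m_1,\bar m_2$. For non-root words,
$$\frac{d\bar m_\sigma}{dt}=-\bar m_\sigma+\tanh\Big(16\bar m_{\sigma b}+\frac{16\chi_b(\sigma)}R\,\bar m_{\sigma^-}\Big),\tag{10}$$
where $\bar m_{\sigma b}=0$ if $|\sigma|=M$. On the invariant set of two-spin laws and means in $[-1,1]$, this system is Lipschitz in the supremum norm with an absolute constant.

By Lemma E.1 and (8), the functions $\pi_{\varphi_t}$ and $F_\sigma(\varphi_t)$ satisfy every equation of the system except those at level $M$. By Lemma E.2, the defect at level $M$ is at most $2^{-M}$. Grönwall's inequality gives, for $t\le\tau$,
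$$\|\bar\pi(t)-\pi_{\varphi_t}\|_\infty+\max_\sigma|\bar m_\sigma(t)-F_\sigma(\varphi_t)|\le C_\tau2^{-M}.\tag{11}$$

Let $\bar P_t$ be the law under which the root pair and all other spins are independent, the roots have law $\bar\pi(t)$, the spins of $\sigma$ have mean $\bar m_\sigma(t)$, and unused spins are uniform. Let $P_t$ be the true law at time $t$, conditional on $\varphi_0$.

**Lemma E.3.** *For $t\le\tau$, we have $\mathrm{KL}(\bar P_t\,\|\,P_t)\le C_\tau2^KM/R$.*

*Proof.* In each local field, replace every weak term $J_{ij}x_j$ by $J_{ij}\mathbb E_{\bar P_t}x_j$. The resulting time-dependent chain has marginals $\bar P_t$. Denote its flip rates by $\bar c_i$.

The two chains have the same initial law. The relative entropy formula for jump processes (Kipnis and Landim, 1999, Appendix 1) and data processing give
$$\mathrm{KL}(\bar P_t\|P_t)\le\int_0^t\mathbb E_{\bar P_u}\sum_i\Big(\bar c_i\log\frac{\bar c_i}{c_i}-\bar c_i+c_i\Big)du\le\int_0^t\mathbb E_{\bar P_u}\sum_i\frac{(\bar c_i-c_i)^2}{c_i}\,du .$$
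The rates $c_i$ are bounded below by an absolute constant, and
$$|\bar c_i-c_i|\le\frac12\Big|\sum_{j:\{i,j\}\text{ weak}}J_{ij}\big(x_j-\mathbb E_{\bar P_u}x_j\big)\Big| .$$
No spin is weakly coupled to both roots, so these summands are independent under $\bar P_u$. The second moment of their sum is at most the sum of the corresponding $J_{ij}^2$. Summing over $i$ and applying (9) proves the claim. ∎

### E.4 The Two Experiments Are Indistinguishable

Define a reference law $\Pi_\varphi$ as follows. The roots have law $\pi_\varphi$. Independently, every other visible spin in population $\sigma$ has mean $F_\sigma(\varphi)$, and all spins in $U$ are uniform. This family does not depend on $b$.

Fix $b$, and draw one uniformly random injection $\iota$ for the whole experiment. Condition on the observation times and initial phases of all $n\le4^K$ runs. We make three replacements, each with an error bound that is uniform in these values.

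**Step 1: Replace the true laws by the mean-field laws.** For every $\iota$, Lemma E.3 bounds the total KL divergence by
$$C_\tau\,n\,2^KM/R\le C_\tau M2^{-K}=o(1).$$
After this replacement, the visible data are independent of the data on $U$, and their law does not depend on $\iota$.

**Step 2: Replace the visible laws by the reference laws.** There are at most $2^{K+2}R^K$ visible spins. The root law and the single-spin laws in $\Pi_\varphi$ have all probabilities at least $1/8$. Apply (11) and $\mathrm{KL}\le\chi^2$ to each factor. The total divergence is at most
$$C_\tau\,n\,2^KR^K4^{-M}\le C_\tau2^{3K-4K^2}=o(1).$$

**Step 3: Replace the data on $U$ by uniform spins.** We use the second-moment method for sparse mixtures (Ingster and Suslina, 2003). By Lemma E.2 and (11), every hidden spin has mean at most $2^{-K}$ in absolute value for large $K$.

Let $m_{a,k}$ be the mean of hidden spin $a$ in run $k$. Its column of $n$ observations has density
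$$\Lambda_a(y)=\prod_{k=1}^n(1+m_{a,k}y_k)$$
with respect to the uniform law. Under that law,
$$\mathbb E\Lambda_a=1,\qquad0\le\mathbb E[\Lambda_a\Lambda_{a'}]\le(1+4^{-K})^n\le e .$$

Let $N\le2^{17K^3}$ be the number of hidden spins. Let $Z$ be the overlap between the images of two independent copies of $\iota$. A fixed set of $j$ sites lies in the image of $\iota$ with probability at most $(N/|U|)^j$. The $\chi^2$-divergence of the mixture over $\iota$ from the uniform law therefore satisfies
$$1+\chi^2\le\mathbb E\,e^Z\le\sum_{j=0}^N\binom Nj\Big(\frac{(e-1)N}{|U|}\Big)^j\le\exp\Big(\frac{2N^2}{|U|}\Big)=1+o(1),$$
because $|U|\ge2^{35K^3-1}$.

**Conclusion.** By Pinsker's inequality and the triangle inequality, the conditional law of the snapshots, averaged over $\iota$, is within $o(1)$ in total variation of
$$\bigotimes_{k=1}^n\Pi_{\varphi^{(k)}_{t_k}},$$
where $\varphi^{(k)}$ is the phase of run $k$. Now average over the initial phases. Given the observation times, the phases $\varphi^{(k)}_{t_k}$ are independent with density proportional to $1/\nu$, for both values of $b$. The two reference experiments thus coincide, and the two mixtures of true experiments are within $o(1)$ in total variation.

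Their values of $J_{12}$ differ by at least $\omega^4$. Any estimator therefore errs by at least $\omega^4/2$ with probability at least $1/2-o(1)$ under one of the two mixtures. The same holds for some fixed $b$ and $\iota$. Since
$$\frac{\omega^4}2=\frac12\Big(\frac\rho{8C_0}\Big)^4K^{-8},$$
the theorem follows for sufficiently large $K_0$. ∎
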